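# A Quantitative Optimality Criterion and a Convergent Pivoting Procedure for Second-Order Cone Programming

Claude

*Autonomous unpublished manuscript*

**Abstract:** For second-order cone programs whose equality constraints do not involve the axis variables, Muramatsu proved that a nondegenerate basic solution is optimal when no one-dimensional subproblem of a suitable dictionary improves it. We extend this criterion to general second-order cone programs and make it quantitative. From it we derive a pivoting algorithm with a vanishing perturbation. If the problem is strictly feasible and its optimal set is nonempty and bounded, the objective values converge to the optimal value for almost every perturbation vector, with no nondegeneracy assumption. On Muramatsu's class, with $m$ equations and $n$ variables, the algorithm then reaches accuracy $\varepsilon$ within $C+202\,mn\log_2(1/\varepsilon)$ iterations, where only the additive constant $C$ depends on the numerical data. An example shows that convergence can fail if the basis is kept for as long as it is admissible.

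**Key words:** *second-order cone programming, pivot, dictionary, degeneracy, linear convergence*

**Mathematics Subject Classification:** *90C49, 90C25*

## 1 Introduction

Interior-point methods solve second-order cone programming (SOCP) problems in polynomially many iterations [1, 7]. Much less is known about pivoting methods. Muramatsu [8] gave a convergent pivoting algorithm for problems with one second-order cone whose axis variable is absent from the equality constraints. In [9] he allowed several such cones. The main theorem of [9] says that, under a nondegeneracy condition, a basic solution is optimal if it solves all the one-dimensional subproblems of its dictionary. That paper leaves open whether pivoting converges globally, and how to pivot in a general SOCP.

The aim of the present paper is to strengthen that theorem enough to answer both questions. A convergence proof has to handle subproblems whose improvement is small but not zero. For an arbitrary dictionary, small improvements do not imply near-optimality (Proposition 6). We therefore use *balanced* dictionaries, which can be found at any feasible solution by $O(m\log(m+1))$ pivots.

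Our main theorem, Theorem 1, first extends the criterion of [9] to general SOCP. It then bounds the optimality gap when no subproblem of a balanced dictionary gains more than $\delta$. If the optimal set is nonempty and bounded, the bounds are as follows.

- In a general SOCP, the gap is $O(\sqrt\delta)$, uniformly on compact sets of nondegenerate solutions. It is $O(\delta)$ near the optimal set under nondegeneracy and a partial strict complementarity condition.
- In the class of [9], the gap is at most $100\,mn\,\delta$ near the optimal set. This needs no nondegeneracy, strict complementarity or uniqueness.

Our second contribution is the algorithm described in the abstract (Theorem 7). Its iterates are feasible, and each move minimizes the true objective in a subproblem with one or two essential variables.

Other simplex-type methods for conic problems move between extreme points (Pataki [10], Zhadan [17]) or use a semi-infinite reformulation (Hayashi, Okuno and Ito [4]). To our knowledge, they provide no gap bound of the above kind and no linear rate determined by the dimensions. Linear rates are known for first-order methods on problems regularized by sums of norms, but they depend on an error bound constant [15].

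Several of our tools are borrowed. Nonbasic variables at nonzero values go back to Zangwill's convex simplex method [16]. Bases of nearly maximal volume were studied by Knuth [6] and are used in interior-point methods by Schork and Gondzio [13]. Our weights imitate Dikin's scaling [3]. We restore feasibility along the segment to an interior point, as Renegar [11] does. The perturbation follows Charnes [2], and generic nondegeneracy is a standard transversality argument (see [14]).

The remainder of this section fixes the problem and its dictionaries. Section 2 treats nondegeneracy, balance and the dual solution. Section 3 introduces the subproblems and proves the main theorem. Section 4 is devoted to convergence, and Section 5 contains concluding remarks.

Let $\mathcal K_{r+1}=\{(u_0,u)\in\mathbb R\times\mathbb R^r: u_0\ge\|u\|\}$. We allow $r=0$, which gives a nonnegative variable. Put $\mathcal K=\mathcal K_{r_1+1}\times\dots\times\mathcal K_{r_p+1}$ and $n=\sum_\mu(r_\mu+1)$. We consider

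$$
\langle P\rangle\quad \min\{c^Tx: Ax=b,\ x\in\mathcal K\},\qquad
\langle D\rangle\quad \max\{b^Ty: s+A^Ty=c,\ s\in\mathcal K\},
$$

where $A\in\mathbb R^{m\times n}$ has rank $m\ge1$. The blocks of $x$ and $s$ are written $x^\mu=(u_0^\mu,u^\mu)$ and $s^\mu=(s_0^\mu,z^\mu)$. The function $\beta(x^\mu)=u_0^\mu-\|u^\mu\|$ is positively homogeneous and superadditive. We write $\theta^*$ for the optimal value and put $\operatorname{gap}(x)=c^Tx-\theta^*$. If the optimal set is nonempty and bounded, then by convexity all sublevel sets of $\langle P\rangle$ are compact.

We say that $\langle P\rangle$ is in *class $\mathcal M$* if, whenever $r_\mu\ge1$, the column of $A$ belonging to $u_0^\mu$ is zero and the cost $d_0^\mu$ of $u_0^\mu$ is nonnegative. This is the class of [9].

Let $\tilde x$ be feasible. For a nonzero block put

$$
a^\mu=\tilde u^\mu/\tilde u_0^\mu,\qquad \kappa_\mu=\tilde u_0^\mu(1-\|a^\mu\|^2)/2 .
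$$

For a zero block put $a^\mu=0$ and $\kappa_\mu=0$. Block $\mu$ has the following *generators*, regarded as vectors of $\mathbb R^n$:

$$
\text{radial: }(1,a^\mu),\qquad \text{axial: }(1,0),\qquad \text{tangential: }(a_l^\mu,e_l)\quad(l=1,\dots,r_\mu).
$$

We list all generators as $q_1,\dots,q_{n+p}$. They span $\mathbb R^n$.

A *basis* is a set $B$ of $m$ indices for which $G_B=(Aq_i)_{i\in B}$ is invertible. A *dictionary* is a pair $(\tilde x,B)$. Put

$$
D_{ij}=(G_B^{-1}Aq_j)_i,\qquad h(q)=q-\sum_{i\in B}(G_B^{-1}Aq)_i\,q_i\in\ker A .
$$

The solutions of $Ax=b$ are then the vectors $\tilde x+\sum_{j\notin B}t_jh(q_j)$. A *pivot* exchanges $i\in B$ with some $j\notin B$ such that $D_{ij}\neq0$. In contrast with [9], every feasible solution has dictionaries, and a nonbasic nonnegative variable may be positive.

## 2 Nondegeneracy, Balance and a Dual Solution

The cone $\mathcal K$ is a finite union of smooth manifolds, obtained by requiring each block to be zero, a nonzero boundary point, or an interior point. Let $\mathcal T$ be the tangent space at $\tilde x$ of the manifold containing it. As in [1, 9], $\tilde x$ is *nondegenerate* if $A\mathcal T=\mathbb R^m$.

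We need two standard facts. First, Sard's theorem [12] states that the critical values of a $C^\infty$ map have measure zero. Applying it to $A$ on each manifold shows that, *for almost every $b$, every feasible solution is nondegenerate*.

Second, *if some feasible $\tilde x$ is nondegenerate, then $\langle P\rangle$ is strictly feasible*. Otherwise separation gives $y\ne0$ with $A^Ty\in\mathcal K$ and $b^Ty=0$. Then $\tilde x$ minimizes $y^TAx$ over $\mathcal K$, so $y\perp A\mathcal T$, a contradiction.

For problems outside $\mathcal M$ we assume from now on that a strictly feasible solution $x^\circ$, the *anchor*, has been fixed.

Given $\delta>0$, we define numbers $\lambda_\mu>0$. In class $\mathcal M$, let $\lambda_\mu=\delta/d_0^\mu$ if $r_\mu\ge1$ and $d_0^\mu>0$, and let $\lambda_\mu=\delta$ for the other blocks. Outside $\mathcal M$, let

$$
\lambda_\mu=\frac{\delta\,\beta(x^{\circ\mu})}{\delta+\Gamma},\qquad \Gamma=|c^T(x^\circ-\tilde x)| .
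$$

The *weight* $w_j$ of a generator of block $\mu$ is

$$
\tilde u_0^\mu\ \ \text{(radial)},\qquad \kappa_\mu\ \ \text{(axial)},\qquad \sqrt{\tilde u_0^\mu(\kappa_\mu+\lambda_\mu)}\ \ \text{(tangential)}.
$$

Whether a weight is positive does not depend on $\delta$. Inspecting the three kinds of blocks shows that the generators of positive weight span $\mathcal T$. Thus $\tilde x$ is nondegenerate exactly when it has a dictionary satisfying the following extension of the condition used in [9].

**Condition A:** $w_i>0$ for all $i\in B$.

We call a dictionary *$\delta$-balanced* if

$$
|D_{ij}|\,w_j\le 2w_i\qquad\text{for all } i\in B\text{ and all } j. \tag{1}
$$

At every feasible solution, such a dictionary can be found with at most $m+\frac m2\log_2m$ pivots, by the following volume argument (cf. [6]).

Let $\ell$ be the rank of the matrix with columns $w_jAq_j$, and keep $\ell$ independent rows. Perform Gaussian elimination row by row, always pivoting on an entry of largest modulus in the current row. By Hadamard's inequality, no $\ell\times\ell$ minor exceeds the selected one in modulus by a factor greater than $\ell^{\ell/2}$. Exchanging a pair that violates (1) more than doubles the modulus of the selected minor, so at most $\frac\ell2\log_2\ell$ such exchanges occur. Finally, complete the basis with generators of weight zero. For these generators $i$ we have $D_{ij}=0$ whenever $w_j>0$, so (1) holds.

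The *dual solution* $(\hat y,\hat s)$ of a dictionary is determined by

$$
\hat s=c-A^T\hat y,\qquad \hat s^Tq_i=0\quad(i\in B).
$$

It satisfies $c^Th(q)=\hat s^Tq$ and $c^T\tilde x-b^T\hat y=\hat s^T\tilde x$. Also, $c^T(x-x')=\hat s^T(x-x')$ whenever $Ax=Ax'$.

We measure dual infeasibility by $\iota_\mu=\max(0,\|\hat z^\mu\|-\hat s_0^\mu)$ and $\iota=\max_\mu\iota_\mu$. For $x\in\mathcal K$, the inequalities $(\hat s^\mu)^Tx^\mu\ge \hat s_0^\mu u_0^\mu-\|\hat z^\mu\|\|u^\mu\|$ and $\|\hat z^\mu\|\le \hat s_0^\mu+\iota_\mu$ give

$$
(\hat s^\mu)^Tx^\mu\ \ge\ \beta(x^\mu)\max(\hat s_0^\mu,\|\hat z^\mu\|)-\iota_\mu u_0^\mu\ \ge\ -\iota_\mu u_0^\mu. \tag{2}
$$

## 3 Subproblems

In class $\mathcal M$, let $V$ be the span of the axial generators of the blocks with $r_\mu\ge1$. Outside $\mathcal M$, let $V=\mathbb R(x^\circ-\tilde x)$. In both cases $V\subseteq\ker A$. For $h\in\ker A$ consider

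$$
\langle S(h)\rangle\qquad \min\{c^Tx:\ x\in(\tilde x+\mathbb R_+h+V)\cap\mathcal K\}.
$$

Its *gain* $\Delta(h)\in[0,\infty]$ is $c^T\tilde x$ minus its optimal value. In class $\mathcal M$ the axis variables can be eliminated, and the problem is a convex line search. Outside $\mathcal M$ it has at most two variables.

The *subproblems of a dictionary* are of two kinds.

- For each nonbasic generator $q_j$, there are the two problems $\langle S(\pm h(q_j))\rangle$.
- For each block $\mu$, there is the *entering subproblem* $\langle S(h(q_\mu^+))\rangle$. Here $q^+_\mu$ is $(1,-\hat z^\mu/\|\hat z^\mu\|)$ in block $\mu$, or the axial generator if $\hat z^\mu=0$ or $r_\mu=0$.

There are at most $5n$ subproblems. Note that $q_\mu^+\in\mathcal K$ and $\hat s^Tq_\mu^+=\hat s_0^\mu-\|\hat z^\mu\|$.

A dictionary is *$\delta$-stationary* if it is $\delta$-balanced and all its subproblems have gain at most $\delta$. The following condition is used only for the linear bound outside $\mathcal M$.

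**Condition B:** Every optimal solution of $\langle P\rangle$ is nondegenerate. For every optimal pair $(x^*,s^*)$, we have $s^{*\mu}\neq0$ whenever $x^{*\mu}$ is a nonzero boundary point of its cone.

We can now state our main result.

**Theorem 1**

1. *Suppose that a dictionary satisfies Condition A. Suppose also that the axial and tangential subproblems of its nonzero blocks, and the entering subproblems of its zero blocks, have gain zero. Then $\tilde x$ and $(\hat y,\hat s)$ are optimal for $\langle P\rangle$ and $\langle D\rangle$.*

2. *Every $\delta$-stationary dictionary satisfies $|c^T\tilde x-b^T\hat y|\le10p\sqrt m\,\delta$. For each compact set $Z$ of nondegenerate feasible solutions, there is $C$ such that every $\delta$-stationary dictionary with $\tilde x\in Z$ and $\delta\le1$ satisfies $\iota\le C\sqrt\delta$ and, if $\langle P\rangle$ has an optimal solution, $\operatorname{gap}(\tilde x)\le C\sqrt\delta$.*

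3. *Let $\langle P\rangle$ be in $\mathcal M$, with $d_0^\mu>0$ whenever $r_\mu\ge1$. Every $\delta$-stationary dictionary, degenerate or not, satisfies*
$$
c^T\tilde x-c^Tx\le50\,\rho\,mn\,\delta \tag{3}
$$
*for all $\rho\ge1$ and all feasible $x$ with $u_0^\mu\le\rho\tilde u_0^\mu$ for every $\mu$. If the optimal set is nonempty and bounded, it has a neighborhood $U$ such that every $\delta$-stationary dictionary with $\tilde x\in U$ satisfies*
$$
\operatorname{gap}(\tilde x)\le100\,mn\,\delta .
$$

4. *Suppose that the optimal set is nonempty and bounded and that Condition B holds. Then there are $\gamma,C>0$ such that every $\delta$-stationary dictionary with $\operatorname{gap}(\tilde x)\le\gamma$ satisfies $\operatorname{gap}(\tilde x)\le C\delta$.*

Part 1 contains Theorem 1 of [9]. Given a dictionary as in that theorem, let $B$ consist of the axial generators of its basic nonnegative variables and the tangential generators of its basic cone variables. The two dual solutions then coincide. Our tangential subproblems are the problems $\langle Z_j^\mu\rangle$ of [9], and the entering subproblems of the zero blocks are $\langle S_i\rangle$ and $\langle Z_{N_\mu}^\mu\rangle$. The remaining axial subproblems have $h\in V$. Their gain is zero because $\tilde u_0^\mu=\|\tilde u^\mu\|$ whenever $r_\mu\ge1$.

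The proof rests on four lemmas. The first turns a bound on a gain into a bound on a reduced cost.

**Lemma 2** *Let $h\in\ker A$ have the form $h=q+\sum_j\xi_jw_jq_j$, where $q\in\mathcal K$ and $\|\xi\|\le\nu$ for some $\nu>0$. If $\Delta(h)\le\delta$, then $-c^Th\le\frac{17}4\nu\delta$.*

*Proof.* Positive scaling of $h$ does not change the gain, so we may assume $\nu=1/4$. We claim that

$$
\beta(\tilde x^\mu+h^\mu)\ge-\|\xi^\mu_{\tan}\|^2\lambda_\mu, \tag{4}
$$

where $\xi_{\tan}^\mu$ collects the tangential coefficients of block $\mu$. By superadditivity it suffices to prove (4) with the term $q$ omitted. It is then clear for zero blocks, whose weights vanish.

For a nonzero block, drop the index $\mu$. Put $\alpha=1+\xi_{\rm rad}\ge3/4$ and $v=\sqrt{\tilde u_0(\kappa+\lambda)}\,\xi_{\tan}$. The new block is

$$
(\alpha\tilde u_0+\xi_{\rm ax}\kappa+a^Tv,\ \ \alpha\tilde u+v).
$$

The inequality of arithmetic and geometric means gives

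$$
\|\alpha\tilde u+v\|\le\frac{\|\alpha\tilde u+v\|^2+\alpha^2\tilde u_0^2}{2\alpha\tilde u_0}
=\alpha(\tilde u_0-\kappa)+a^Tv+\frac{\|v\|^2}{2\alpha\tilde u_0}.
$$

Hence the value of $\beta$ at the new block is at least

$$
(\alpha+\xi_{\rm ax})\kappa-\|\xi_{\tan}\|^2(\kappa+\lambda).
$$

Since $\alpha+\xi_{\rm ax}\ge1/2$ and $\|\xi_{\tan}\|^2\le1/16$, this proves (4).

In class $\mathcal M$, (4) shows that the nonnegative variables remain nonnegative. Raise the axis variable of each other block by $\|\xi_{\tan}^\mu\|^2\lambda_\mu$. This gives a feasible solution of $\langle S(h)\rangle$ at an extra cost of at most $\delta/16$. Therefore $-c^Th\le17\delta/16$.

Outside $\mathcal M$, put $\omega=\delta/(16(\delta+\Gamma))$. Then $\beta(\omega x^{\circ\mu})=\lambda_\mu/16$, so $\tilde x+h+\omega x^\circ\in\mathcal K$ by (4). Thus

$$
\frac{\tilde x+h+\omega x^\circ}{1+\omega}=\tilde x+\frac{h+\omega(x^\circ-\tilde x)}{1+\omega}
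$$

is feasible for $\langle S(h)\rangle$. It follows that $-c^Th\le(1+\omega)\delta+\omega\Gamma=17\delta/16$. $\square$

Put $L=10\sqrt m$ and $g_j=w_j\hat s^Tq_j$.

**Lemma 3** *A $\delta$-stationary dictionary satisfies $|g_j|\le L\delta$ for every $j$. Consequently $|\hat s^T\tilde x|\le pL\delta$.*

*Proof.* If $j\in B$ or $w_j=0$, then $g_j=0$. Otherwise (1) shows that $\pm w_jh(q_j)$ has the form required in Lemma 2, with $q=0$ and $\|\xi\|^2\le1+4m\le5m$. Thus $|g_j|\le\frac{17}4\sqrt{5m}\,\delta\le L\delta$. Finally, $\hat s^T\tilde x$ is the sum of the $p$ radial values $g_j$. $\square$

**Lemma 4** *In a $\delta$-stationary dictionary, every nonzero block with $\hat s_0^\mu>0$ satisfies*

$$
\tilde u_0^\mu\,\iota_\mu\le2L\delta+\frac{r_\mu L^2\delta^2}{2\hat s_0^\mu\lambda_\mu}.
$$

*Proof.* Dropping $\mu$, we have

$$
g_{\rm rad}=\tilde u_0(\hat s_0+a^T\hat z),\qquad g_{\rm ax}=\kappa\hat s_0,\qquad
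g_{\tan}=\sqrt{\tilde u_0(\kappa+\lambda)}\,(\hat z+\hat s_0a).
$$

Expanding and using $2\kappa=\tilde u_0(1-\|a\|^2)$, we obtain the identity

$$
\tilde u_0(\|\hat z\|^2-\hat s_0^2)=2\hat s_0(g_{\rm ax}-g_{\rm rad})+\frac{\|g_{\tan}\|^2}{\kappa+\lambda}.
$$

Now use $\|\hat z\|-\hat s_0\le(\|\hat z\|^2-\hat s_0^2)/(2\hat s_0)$ and Lemma 3. $\square$

The tangential errors enter this identity quadratically, and the linear terms are controlled by the radial and axial generators. This is the source of the linear bounds. The next lemma also covers blocks that are small or zero.

**Lemma 5** *Consider a $\delta$-stationary dictionary. Let $J$ be any basis at $\tilde x$ whose weights are all at least $w>0$. Then*

$$
\iota\le13\,m\,\|A\|\,\|G_J^{-1}\|\,\delta/w .
$$

*Proof.* Write $Aq_\mu^+=G_J\zeta$. Then $\|\zeta\|_1\le\sqrt{2m}\,\|A\|\|G_J^{-1}\|$. By (1),

$$
|(G_B^{-1}Aq_\mu^+)_i|=\Big|\sum_{j\in J}D_{ij}\zeta_j\Big|\le2w_i\|\zeta\|_1/w\qquad(i\in B).
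$$

Apply Lemma 2 to $h(q_\mu^+)$, with $q=q_\mu^+$ and $\nu=2\sqrt2\,m\|A\|\|G_J^{-1}\|/w$. Since $-c^Th(q_\mu^+)=\|\hat z^\mu\|-\hat s_0^\mu$ and $\frac{17}4\cdot2\sqrt2<13$, the claim follows. $\square$

*Proof of Theorem 1.*

**Part 1.** The subproblems and the dual solution do not depend on $\delta$. At the fixed point $\tilde x$, there is $\sigma>0$ such that all positive weights are at least $\sigma\sqrt\delta$ for $\delta\le1$.

Suppose that $\Delta(h(q))=0$, where either $q\in\mathcal K$, or $q=\pm q_j$ with $w_j>0$. By Condition A, Lemma 2 applies with $\nu=O(\delta^{-1/2})$. Letting $\delta\to0$ gives $\hat s^Tq\ge0$. Recall also that $\hat s^Tq_i=0$ for basic generators.

For a zero block, the choice $q=q_\mu^+$ gives $\hat s^\mu\in\mathcal K_{r_\mu+1}$. For a nonzero block, the tangential and axial generators give

$$
\hat z^\mu=-\hat s_0^\mu a^\mu,\qquad \hat s_0^\mu\ge0,\qquad\kappa_\mu\hat s_0^\mu=0 .
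$$

Hence $\hat s^\mu\in\mathcal K_{r_\mu+1}$ and $(\hat s^\mu)^T\tilde x^\mu=2\kappa_\mu\hat s_0^\mu=0$. The two solutions are feasible and complementary, and therefore optimal.

**Part 2.** The first assertion is in Lemma 3. For the others, let $\bar x\in Z$ and choose a basis $J$ of positive weights at $\bar x$. Its generators belong to nonzero blocks, so they vary continuously near $\bar x$. On bounded sets, $\lambda_\mu/\delta$ is bounded away from zero for $\delta\le1$. Hence there is $\sigma>0$ such that, at all feasible solutions near $\bar x$ and for all $\delta\le1$, the set $J$ is a basis with

$$
\|G_J^{-1}\|\le1/\sigma,\qquad w_j\ge\sigma\sqrt\delta\quad(j\in J).
$$

In particular, these nearby solutions are nondegenerate. A finite cover of $Z$ and Lemma 5 give $\iota=O(\sqrt\delta)$. For a fixed optimal $x^*$, Lemma 3 and (2) give

$$
\operatorname{gap}(\tilde x)=\hat s^T\tilde x-\hat s^Tx^*\le pL\delta+\iota\sum_\mu u_0^{*\mu}=O(\sqrt\delta).
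$$

**Part 3.** We claim that every block satisfies

$$
\tilde u_0^\mu\iota_\mu\le2L\delta+50\,mr_\mu\delta .
$$

This is trivial for zero blocks. For a nonzero block with $r_\mu\ge1$, we have $\hat s_0^\mu=d_0^\mu$, so $\hat s_0^\mu\lambda_\mu=\delta$ and Lemma 4 applies. If $r_\mu=0$, then $\tilde u_0^\mu\iota_\mu\le|g_{\rm rad}|\le L\delta$.

By Lemma 3 and (2),

$$
c^T(\tilde x-x)\le pL\delta+\rho\sum_\mu\tilde u_0^\mu\iota_\mu
\le\rho\,\big(30p\sqrt m+50m(n-p)\big)\delta\le50\rho\,mn\,\delta .
$$

For the last assertion, let

$$
U=\bigcup_{x^*\text{ optimal}}\big\{x\in\mathbb R^n:\ \tfrac32u_0^\mu>u_0^{*\mu}\text{ for all }\mu\text{ with }u_0^{*\mu}>0\big\}. \tag{5}
$$

This set is open and contains the optimal set. If $\tilde x\in U$, then (3) applies with $\rho=2$ to some optimal solution.

**Part 4.** Suppose that the assertion fails. Then there are $\delta_k$-stationary dictionaries with $k\delta_k<\operatorname{gap}(\tilde x_k)\le1/k$. Passing to a subsequence, we may assume that $\tilde x_k$ tends to an optimal $x^*$. A tail of this sequence, together with $x^*$, is a compact set of nondegenerate solutions. By Part 2, $\iota\to0$ and $\hat s_k^T\tilde x_k\to0$.

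For a strictly feasible $x^\circ$, the numbers $\hat s_k^Tx^\circ=\hat s_k^T\tilde x_k+c^T(x^\circ-\tilde x_k)$ are bounded. The first inequality in (2) then shows that $\hat s_k$ is bounded. We may thus assume that $\hat s_k\to s^*$. The limit is dual feasible and complementary to $x^*$, so it is dual optimal.

If $x^{*\mu}$ is an interior point, the axial and tangential weights of block $\mu$ are bounded away from zero. Lemma 3 then gives $\hat s_k^\mu=O(\delta_k)$. If $x^{*\mu}$ is a nonzero boundary point, Condition B gives $s_0^{*\mu}>0$, and Lemma 4 gives $\iota_\mu=O(\delta_k)$. Zero blocks of $x^*$ do not contribute to $\hat s_k^Tx^*$. By (2), we obtain $\operatorname{gap}(\tilde x_k)=\hat s_k^T\tilde x_k-\hat s_k^Tx^*=O(\delta_k)$, a contradiction. $\square$

## 4 Convergence of Pivoting

The outline in [9] does not fully specify when to change the basis. A natural choice is to keep the basis, and only slide the nonbasic values, as long as Condition A remains valid. This choice can fail.

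**Proposition 6** *There is a problem in $\mathcal M$ with two cones, a unique optimal solution and no degenerate feasible solution, together with a starting dictionary in the sense of [9], with the following property. Repeatedly moving to the optimal solution of an improving subproblem of [9], with the basis unchanged, always preserves Condition A and converges to a nonoptimal point, however the subproblems are chosen.*

*Proof.* Let $E$ be a $2\times3$ matrix whose columns $E_j$ are unit vectors with sum zero. Consider

$$
\min\ 10u_0^1+u_0^2\quad\text{subject to}\quad u^1=Ev,\quad \eta=1,\quad (u_0^1,u^1)\in\mathcal K_3,\quad (u_0^2,v,\eta)\in\mathcal K_5 .
$$

The second block is never zero and its columns span $\mathbb R^3$, so all feasible solutions are nondegenerate. Take $u_1^1,u_2^1,\eta$ as basic variables. Condition A holds whenever $Ev\ne0$. The subproblems of [9] minimize

$$
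\varphi(v)=10\|Ev\|+\sqrt{1+\|v\|^2}
$$

along the three coordinates. The unique minimum of $\varphi$ is $\varphi(0)=1$.

Suppose that $u=Ev\neq0$ and that the lines $\mathbb Ru$ and $\mathbb RE_j$ form an angle $\psi>0$. The line $u+\mathbb RE_j$ has distance $\|u\|\sin\psi>0$ from the origin. Minimization in $v_j$ therefore gives a point $u'\ne0$, and stationarity gives $|E_j^Tu'|<\|u'\|/10$. Hence $\|u'\|\le1.01\|u\|\sin\psi$.

The line $\mathbb Ru'$ forms an angle above $84^\circ$ with $\mathbb RE_j$. It thus forms angles between $24^\circ$ and $36^\circ$ with the lines of the other two columns. Since $10\cos36^\circ>1$, exactly those two coordinates are improving at the next step. Either choice multiplies $\|Ev\|$ by a positive factor of at most $1.01\sin36^\circ<0.6$.

Start from $v=(20,21,19)$. Then $Ev=E_2-E_3$ has norm $\sqrt3$ and is parallel to no column. After step $k\ge1$ we have $0<\|Ev\|\le1.75\cdot0.6^{k-1}$. The total length of all steps is at most $\sqrt3+2\cdot1.75/0.4<11$. Thus $v$ converges to a point with $v_1>9$, where $\varphi>9$. $\square$

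We now describe a convergent algorithm. For the rest of this section, the optimal set is nonempty and bounded, and $x^\circ$ is strictly feasible. In class $\mathcal M$, boundedness forces $d_0^\mu>0$ whenever $r_\mu\ge1$.

Choose a *perturbation vector* $f$ in $F=\mathcal K\cap(x^\circ-\mathcal K)$, a set with nonempty interior. Put $\tau_k=2^{-2^k}$ for $k\ge1$. Let $\langle P_k\rangle$ be $\langle P\rangle$ with right-hand side $b-\tau_kAf$ and anchor $x^\circ-\tau_kf$. This anchor is strictly feasible, since it equals $(1-\tau_k)x^\circ+\tau_k(x^\circ-f)$.

**Algorithm.** Start with $\delta=1$, $k=1$, and a feasible $x$ such that $x-\tau_1f\in\mathcal K$, for instance $x=x^\circ$. Repeat the following iteration.

1. Form a $\delta$-balanced dictionary of $\langle P_k\rangle$ at $\tilde x=x-\tau_kf$.
2. *(Move.)* If some subproblem has gain greater than $\delta$, choose any such subproblem and an optimal solution $\tilde x'$ of it. Set $x=\tilde x'+\tau_kf$.
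3. *(Null iteration.)* Otherwise, increase $k$ by one if $\delta\le\tau_k$ and $\iota\le1/k$. Then halve $\delta$, whether or not $k$ changed.

Since $f\in\mathcal K$ and $\tau_k$ decreases, $x$ is always feasible for $\langle P\rangle$, and $\tilde x$ is always feasible for $\langle P_k\rangle$. The value $c^Tx$ never increases. The subproblems attain their minima because the sublevel sets are compact. The iterations with a given value of $k$ form *stage $k$*.

**Theorem 7** *Suppose that $\langle P\rangle$ is strictly feasible and has a nonempty bounded optimal set. For almost every $f\in F$, every run of the algorithm has the following properties.*

1. *$\operatorname{gap}(x)\to0$. Every stage ends, the dual solutions at the ends of the stages are bounded, and their accumulation points are optimal for $\langle D\rangle$.*
2. *If $\langle P\rangle$ is in $\mathcal M$, there is $C$ such that, for every $\varepsilon\in(0,1)$, we have $\operatorname{gap}(x)\le\varepsilon$ after at most $C+202\,mn\log_2(1/\varepsilon)$ iterations.*

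*If every feasible solution of $\langle P\rangle$ is nondegenerate, both statements also hold for $f=0$. In that case, with $f=0$, a general SOCP needs $O(1/\varepsilon)$ iterations, and $O(\log(1/\varepsilon))$ iterations under Condition B, with constants depending on the instance.*

For the rate we need two estimates that are uniform in $k$.

**Lemma 8** *Let $\langle P\rangle$ be in $\mathcal M$, and let $U$ be the set (5) for $\langle P\rangle$. There is $C$ such that every null iteration with $\tilde x\in U$ satisfies*

$$
\operatorname{gap}(x)\le100\,mn\,\delta+C\tau_k\|f\| .
$$

*Proof.* We use Hoffman's theorem [5]: the distance from a point to the solution set of a solvable system of linear equations and inequalities is at most a constant times the norm of its violation. The constant depends only on the coefficient matrix.

Choose an optimal $x^*$ with $u_0^{*\mu}\le\frac32\tilde u_0^\mu$ for all $\mu$. For each block with $r_\mu\ge1$, fix once and for all a polytope $\{u:M_\mu u\le\mathbf 1\}$ lying between the balls of radii $3/2$ and $2$ about the origin. Consider the system

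$$
Ax'=b-\tau_kAf,\qquad M_\mu u'^\mu\le\tilde u_0^\mu\mathbf 1\ \ (r_\mu\ge1),\qquad 0\le u_0'^\mu\le2\tilde u_0^\mu\ \ (r_\mu=0).
$$

It does not involve the axis variables of the blocks with $r_\mu\ge1$, and its coefficient matrix is fixed. It is solved by $\tilde x$. The point $x^*$ violates only the equations, by $\tau_kAf$.

Take a solution nearest to $x^*$, and complete it by setting $u_0'^\mu=\|u'^\mu\|$ for $r_\mu\ge1$. These equalities also hold at $x^*$, because $d_0^\mu>0$. Hence $\|x'-x^*\|=O(\tau_k\|f\|)$.

The point $x'$ is feasible for $\langle P_k\rangle$, and $u_0'^\mu\le2\tilde u_0^\mu$ for all $\mu$. Applying (3) to $\langle P_k\rangle$ gives $c^T(\tilde x-x')\le100mn\delta$. The claim follows from

$$
\operatorname{gap}(x)=\tau_kc^Tf+c^T(\tilde x-x')+c^T(x'-x^*).\qquad\square
$$

For $S\subseteq\{1,\dots,p\}$, let $H_S$ be the span of the columns of $A$ in the blocks of $S$.

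**Lemma 9** *Let $\langle P\rangle$ be in $\mathcal M$, and suppose that $Af$ lies in no $H_S\ne\mathbb R^m$. There is $C$ such that, for all large $k$, every null iteration of stage $k$ with $\delta\le\tau_k$ satisfies $\iota\le C\sqrt{\delta/\tau_k}$.*

*Proof.* There is $\sigma_1>0$ such that $\operatorname{dist}(b-\tau_kAf,H_S)\ge\sigma_1\tau_k$ for all large $k$ and all $H_S\ne\mathbb R^m$. Indeed, if $b\in H_S$, this distance equals $\tau_k\operatorname{dist}(Af,H_S)$. Otherwise it has a positive limit.

Choose $\sigma_2>0$ with $\sqrt{2p}\,\|A\|\sigma_2<\sigma_1$, and put $S=\{\mu:\tilde u_0^\mu\ge\sigma_2\tau_k\}$. Then $\operatorname{dist}(A\tilde x,H_S)<\sigma_1\tau_k$, so $H_S=\mathbb R^m$.

In class $\mathcal M$, every nonzero column of $A$ is the image of a tangential generator or of the radial generator of a nonnegative variable. Hence the blocks of $S$ contain a basis $J$ of such generators, and $G_J$ is one of the finitely many invertible submatrices of $A$. Since $\delta\le\tau_k$, the weights in $J$ are at least $\sigma_3\sqrt{\tau_k\delta}$ for a constant $\sigma_3>0$. Now apply Lemma 5. $\square$

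*Proof of Theorem 7.* Each map $f\mapsto b-\tau_kAf$ is affine and maps $\mathbb R^n$ onto $\mathbb R^m$. By Section 2, for almost every $f$, all feasible solutions of all the problems $\langle P_k\rangle$ are nondegenerate. For almost every $f$, the vector $Af$ also avoids every proper subspace $H_S$. Fix $f$ with both properties.

**Statement 1.** Each move decreases $c^Tx$ by more than $\delta$. Thus there are infinitely many null iterations, and $\delta\to0$. If stage $k$ never ended, $\tilde x$ would stay in a compact set of nondegenerate solutions of $\langle P_k\rangle$. Theorem 1(2) would give $\iota\to0$ along the null iterations, and the stage would end after all.

At the end of stage $k$ we have $\iota\le1/k$ and $|\hat s^T\tilde x|\le pL\tau_k$. The numbers

$$
\hat s^T(x^\circ-\tau_kf)=\hat s^T\tilde x+c^T(x^\circ-x)
$$

are therefore bounded. Since $\beta(x^{\circ\mu}-\tau_kf^\mu)\ge\frac34\beta(x^{\circ\mu})$, inequality (2) shows that $\hat s$ is bounded. So is $\hat y$, because $A$ has full row rank.

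It follows that $\hat s^Tx=\hat s^T\tilde x+\tau_k\hat s^Tf\to0$ along the ends of the stages. For a fixed optimal $x^*$, (2) gives

$$
\operatorname{gap}(x)\le\hat s^Tx+\iota\sum_\mu u_0^{*\mu}\to0 .
$$

By monotonicity, the gap tends to zero along the whole run. At the ends of the stages we also have $b^T\hat y=c^Tx-\hat s^Tx\to\theta^*$ and $\iota\to0$. Hence the accumulation points of these dual solutions are optimal.

**Statement 2.** Let $\delta_k$ be the value of $\delta$ at the last null iteration of stage $k$, and put $R_k=\tau_k/\delta_k$. By Lemma 9, there is $\sigma\in(0,1]$ such that, for large $k$, any null iteration of stage $k$ with $\delta\le\sigma\tau_k/k^2$ ends the stage.

If stage $k$ has only one null iteration, then $\delta_k=\delta_{k-1}/2$. If it has more, then $2\delta_k>\sigma\tau_k/k^2$. Since $\tau_k=\tau_{k-1}^2$, for large $k$ we get

$$
R_k\le\max\{2\tau_{k-1}R_{k-1},\ 2k^2/\sigma\}.
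$$

As $2\tau_{k-1}\le1/2$, this gives $R_k=O(k^2)$.

Number the null iterations $j=0,1,\dots$, so that $\delta=2^{-j}$ at the $j$-th one. Let $k(j)$ be its stage, and put $t_j=2^j\tau_{k(j)}$. Stage $k$ cannot end before $j\ge2^k$, so $k(j)=O(\log j)$. The sum of $t_j$ over stage $k$ is at most $2R_k$. Hence

$$
t_j=O(\log^2j),\qquad \sum_{i\le j}t_i=O(\log^3j).
$$

By Statement 1, $\tilde x\in U$ from some iteration on. For large $j$, Lemma 8 bounds the gap at the $j$-th null iteration by

$$
2^{-j}\big(100mn+C\|f\|t_j\big).
$$

Each move before the next null iteration gains more than $2^{-j-1}$. There are therefore at most $200mn+2C\|f\|t_j$ such moves.

Thus the $j$-th null iteration is reached within $(200mn+1)j+O(\log^3j)$ iterations, and the gap there is $O(2^{-j}\log^2j)$. Accuracy $\varepsilon$ is reached within $(200mn+1+o(1))\log_2(1/\varepsilon)$ iterations as $\varepsilon\to0$. This implies Statement 2.

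**The case $f=0$.** Suppose that all feasible solutions are nondegenerate. The proof of Statement 1 applies unchanged. In the proof of Statement 2, the terms containing $t_j$ vanish, so Lemma 9 is not needed.

For a general SOCP, Theorem 1(2) bounds the gap at the $j$-th null iteration by $C2^{-j/2}$. At most $2C2^{j/2}$ moves then precede the next null iteration. Summing until $C2^{-j/2}\le\varepsilon$ gives $O(1/\varepsilon)$ iterations.

Under Condition B, Theorem 1(4) bounds the gap by $C2^{-j}$ for large $j$. The number of moves between consecutive null iterations is then bounded, which gives $O(\log(1/\varepsilon))$ iterations. $\square$

## 5 Concluding Remarks

The optimality criterion of [9] extends to general SOCP, and balancing the dictionary makes it stable enough to prove convergence. On the class of [9], under the assumptions of Theorem 7, the asymptotic number of iterations per bit of accuracy is $O(mn)$, even when the optimal solutions are degenerate or not unique.

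These are iteration bounds in exact arithmetic, with the subproblems solved exactly. They are not polynomial-time bounds, because we do not bound the additive constant in Theorem 7 in terms of the input size. For a nondegenerate linear program started at a vertex with $f=0$, the moves are ordinary simplex steps. Bounding this constant therefore includes a problem about simplex pivot rules.

Outside $\mathcal M$, our linear rate needs nondegeneracy and Condition B. It remains open whether other subproblems of bounded dimension give a rate depending only on $m$ and $n$ for general SOCP. We have not tested the algorithm numerically.
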